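\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\title{DSPG Without Global Stability: What Agents Gain by Perturbing Coordinates They Do Not Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the decentralized simultaneous perturbation scheme DSPG, agents with different objectives seek a common minimizer. Each agent updates one coordinate, yet it perturbs all of them. The extra perturbations seem to contribute nothing but variance. In this paper, we show that they remove every trap. With a small constant step-size, or one that decreases like a large multiple of $1/\log n$, DSPG on a box concentrates at the common minimizer from every initial state, provided this point is locally stable. No global stability, monotonicity or potential is needed, and packets may be lost. We determine which sign-symmetric perturbation laws have this property: the cones spanned by the agents' perturbations must share a ray. The Bernoulli law lies exactly on the boundary of this condition. We also show that the order $1/\log n$ is sharp, as is a waiting time exponential in the inverse step-size, and that local stability cannot be dropped. Finally, we discuss an application to payoff-based learning in games.
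\end{abstract}

\section{INTRODUCTION}
Many multi-agent systems consist of agents that agree on the best outcome but rank the other outcomes differently. Ramaswamy \cite{dspg} introduced DSPG for such systems. Agent-$i$ controls the coordinate $x(i)$ and can evaluate only its own objective $F_i$. It perturbs its possibly outdated copy of $x$ by a vector of random signs, estimates $\partial_iF_i$ from two evaluations, and takes a descent step in $x(i)$. The convergence theorem of \cite{dspg} assumes that the common minimizer $x^*$ is \emph{globally} asymptotically stable for the o.d.e.
\begin{equation}\label{ode}
\dot x(i)=-\partial_iF_i(x),\qquad 1\le i\le d.
\end{equation}
Strong convexity of the $F_i$ does not imply this, even if $x^*$ is locally stable.

One feature of DSPG looks wasteful. Agent-$i$ could spend its two evaluations on a central difference in its own coordinate, which has no variance. Perturbing the other coordinates leaves \eqref{ode} unchanged and adds a variance of about $\sum_{j\ne i}(\partial_jF_i)^2$. \emph{Does an agent gain anything by perturbing coordinates that it does not control?} We show that it does: these perturbations allow global stability to be replaced by local stability.

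\subsection{Simultaneous Perturbations and Equilibrium Selection}
DSPG descends from Spall's SPSA \cite{spall}, where one perturbation serves all coordinates. The delay and boundedness assumptions for distributed schemes of this type were relaxed in \cite{rrk}. The conclusion there is convergence to some chain transitive set of the mean o.d.e., which need not be $\{x^*\}$.

In continuous games, gradient learning converges globally under global variational stability. Under local variational stability it converges with high probability from nearby points \cite{mz}. Global results for payoff-based schemes use monotonicity \cite{blm,tk} or other global structure, such as a potential or strategic complements \cite{bbf}. In finite games, efficient outcomes can be selected by purpose-built rules with internal states \cite{myp}.

The idea that noise selects among attractors is classical \cite{fy}, as are logarithmic cooling schedules \cite{hajek88}. Maryak and Chin \cite{mc} studied SPSA as an annealing method for a single objective. The result closest to ours is due to Wojtowytsch \cite{woj}. He showed that stochastic gradient descent can converge to a global minimum when its noise vanishes only there. We use the same two-part plan: reach the target by chance, then be captured by it. However, his noise is assumed to be spread widely enough for the first part. The noise of DSPG is bounded, it may be degenerate, and there is no common objective. Whether it can overcome the drift is the main issue.

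\subsection{Our Contributions}
Our starting point is geometric. Suppose that agent-$i$ has the largest error $|x(i)-x^*(i)|$. Then $(x-x^*)/(x(i)-x^*(i))$ is an average of sign vectors whose $i$th entry is $1$. Since $F_i$ increases along $x-x^*$, some perturbation moves agent-$i$ towards $x^*(i)$, whatever the sign of $\partial_iF_i$. From this we obtain the following results.
\begin{itemize}
\item[(a)] Under a cone condition on the perturbations, DSPG concentrates at a locally stable common minimizer from every initial state (Theorem \ref{main}).
\item[(b)] The cone condition is necessary. For instance, if each agent perturbs the other coordinates $\theta$ times as strongly as its own, then (a) holds for all problems if and only if $\theta\ge1$ (Theorem \ref{trap}).
\item[(c)] Step-sizes of smaller order than $1/\log n$, including those of \cite{dspg}, lose this property (Theorem \ref{trap}). Local stability is also needed (Theorem \ref{unstable}).
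\item[(d)] The positive result extends to players who never communicate. In arbitrary convex games, the cone condition excludes traps that are Pareto dominated (Section \ref{games}).
\end{itemize}
These results describe what DSPG selects, and they do not make it a fast global method. With step-size $\gamma$, the waiting time is $e^{\Theta(1/\gamma)}$ on some problems.

\section{THE PROBLEM SETUP}
There are $d\ge2$ agents. Agent-$i$ chooses $x(i)$ in a compact interval $X_i$ of positive length and has an objective $F_i\in C^2(\R^d)$, which it evaluates exactly. We put $X=\prod_iX_i$. The goal is to find $x^*\in X$ that minimizes all the $F_i$.

The agents work in common rounds and communicate over the erasure channels used in the experiments of \cite{dspg}. Agent-$i$ holds a \emph{view} $\hat x_n^i\in X$ with $\hat x_n^i(i)=x_n(i)$. In round $n$, the link from $j$ to $i$ succeeds with probability $p\in(0,1]$, independently of everything else. If it succeeds, then $\hat x^i_{n+1}(j)=x_{n+1}(j)$. Otherwise, $\hat x^i_{n+1}(j)=\hat x^i_n(j)$. The \emph{state} is the collection of all views. The initial views need not agree.

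\section{DSPG WITH GENERAL PERTURBATIONS}
Agent-$i$ has a perturbation law $\nu_i$ with compact support $\mathcal D_i\subset\{\Delta\in\R^d:\Delta(i)\neq0\}$. We assume throughout that $\nu_i$ is invariant under a change of sign of any one coordinate. The original DSPG uses the uniform law on $\{\pm1\}^d$, which we call the Bernoulli law. Given a sensitivity parameter $c\in(0,1]$, the update is
\begin{equation}\label{alg}
\begin{gathered}
x_{n+1}(i)=\Pi_i\big[x_n(i)-\gamma_n\,g_i(\hat x_n^i,\Delta_n^i)\big],\\
g_i(x,\Delta)=\frac{F_i(x+c\Delta)-F_i(x-c\Delta)}{2c\,\Delta(i)},
\end{gathered}
\end{equation}
where (i) the $\Delta_n^i\sim\nu_i$ are independent, (ii) the step-sizes $\gamma_n>0$ are deterministic, and (iii) $\Pi_i$ is the projection onto $X_i$. The projection replaces the boundedness assumption of \cite{dspg}. The state is a Markov chain.

\subsection{The Mean and the Range of the Estimator}
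Write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. When the agent $i$ is understood, put $U=\Delta/\Delta(i)$. Then
\begin{equation}\label{int}
g_i(x,\Delta)=\frac12\int_{-1}^1\langle\nabla F_i(x+tc\Delta),U\rangle\,dt .
\end{equation}
Hence there is a constant $M$, independent of $c$, such that for $x,y\in X$ and $\Delta\in\mathcal D_i$,
\begin{equation}\label{est}
\begin{gathered}
|g_i(x,\Delta)|\le M,\qquad |g_i(x,\Delta)-g_i(y,\Delta)|\le M\|x-y\|,\\
|g_i(x,\Delta)-\langle\nabla F_i(x),U\rangle|\le Mc .
\end{gathered}
\end{equation}
By symmetry, $\E U$ is the coordinate vector $e_i$. Thus all the laws lead to \eqref{ode} as $c\to0$. They differ in the compact sets
\[
P_i=\operatorname{conv}\{\Delta/\Delta(i):\Delta\in\mathcal D_i\}.
\]
In the next two sections, we show that these sets decide whether DSPG can be trapped.

\section{ANALYZING DSPG}
\subsection{Assumptions}
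\begin{itemize}
\item[\bf(A1)] There is an interior point $x^*$ of $X$ such that $\langle\nabla F_i(x),x-x^*\rangle>0$ for all $i$ and all $x\in X\setminus\{x^*\}$.
\item[\bf(A2)] All eigenvalues of $J=\big(\partial_i\partial_jF_i(x^*)\big)_{i,j}$ have positive real parts.
\item[\bf(A3)] There is $w\in(0,\infty)^d$ such that $w/w(i)\in P_i$ for all $i$.
\end{itemize}
Assumption (A1) holds if each $F_i$ is convex with unique minimizer $x^*$. It implies $\nabla F_i(x^*)=0$. Assumption (A2) is linear stability of $x^*$ for \eqref{ode}.

Assumption (A3) is the \emph{cone condition}: the cones spanned by $P_1,\dots,P_d$ share a ray. It holds whenever all agents use the same law, up to scale, since $w$ may be any positive vector in the support. If $\Delta^i(i)=\pm1$ and $\Delta^i(j)=\pm\theta$ for $j\ne i$, it reads $w(j)\le\theta w(i)$ for all $i\ne j$. Such a $w$ exists exactly when $\theta\ge1$.

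Under (A3) we normalize $\|w\|=1$ and put $\|x\|_w=\max_j|x(j)|/w(j)\ge\|x\|$. The set $P_i$ is convex and invariant under sign changes of the coordinates $j\ne i$. Therefore
\begin{equation}\label{face}
|x(i)|/w(i)=\|x\|_w>0\quad\Longrightarrow\quad x/x(i)\in P_i .
\end{equation}

The accuracy of DSPG is governed by the residual
\[
\beta=\max_i\max_{\Delta\in\mathcal D_i}|g_i(x^*,\Delta)|\le Mc .
\]
By \eqref{int}, $\beta=O(c^2)$ for $C^3$ objectives. If the objectives are quadratic near $x^*$, then $\beta=0$ for small $c$.

\medskip\noindent{\bf Conventions.} Constants may depend on the $F_i$, the $\nu_i$, $X$ and $p$. They never depend on $c$, the step-sizes or the initial state. Under (A1) we take $x^*=0$ and put $R_n=\max_i\|\hat x_n^i\|\ge\|x_n\|$. For $T\ge1$ and $\gamma\le1$, a \emph{block} consists of $N=\lceil T/\gamma\rceil$ rounds with $\gamma\le\gamma_n\le2\gamma$.

\medskip
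We need three propositions. The first is a standard drift estimate in the manner of \cite{hajek82}.

\begin{proposition}\label{barrier}
Let $B,m,\delta>0$, $N\le\infty$ and $\bar\gamma_k=\sup_{k\le n<N}\gamma_n$, with $B\bar\gamma_0\le\delta/2$. Let $(Y_n)$ be adapted to $(\mathcal F_n)$, with $Y_0<-\delta$, and let $\sigma$ be a stopping time. Suppose that on $\{n<\sigma\wedge N\}$ we have $|Y_{n+1}-Y_n|\le B\gamma_n$, and
\[
\E[Y_{n+1}-Y_n\mid\mathcal F_n]\le-m\gamma_n\quad\text{whenever }-\delta\le Y_n\le0 .
\]
Then
\[
\mathbb P(Y_n>0\text{ for some }n\le\sigma\wedge N)\le\sum_{k<N}\exp\Big(-\frac{m\delta}{2B^2\bar\gamma_k}\Big).
\]
\end{proposition}
\begin{proof}
On this event, let $k$ be the last time with $Y_k<-\delta$ before $Y$ first becomes positive. Then $Y_{k+1}\in[-\delta,-\delta/2]$, and $Y$ next leaves $[-\delta,0]$ upwards, by time $\sigma\wedge N$.

Now fix $k$ and put $t=m/(B^2\bar\gamma_k)$. For $k<n<\sigma\wedge N$ and $Y_n\in[-\delta,0]$, Hoeffding's lemma gives
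\[
\E[e^{t(Y_{n+1}-Y_n)}\mid\mathcal F_n]\le e^{-tm\gamma_n+t^2B^2\gamma_n^2/2}\le1 .
\]
So $e^{tY_n}$, started at time $k+1$ and stopped on leaving $[-\delta,0]$ or at $\sigma\wedge N$, is a supermartingale. From a value at most $e^{-t\delta/2}$, it exceeds $1$ with probability at most $e^{-t\delta/2}$. Summing over $k$ completes the proof.
\end{proof}

The second proposition is the global step. The perturbations can steer DSPG towards any point $y$, for as long as moving towards $y$ benefits every agent.

\begin{proposition}\label{steer}
Assume only (A3). Fix $\eta>0$ and $r\in(0,1]$, and for $y\in X$ let
\[
\mathcal A(y)=\Big\{x\in X:\ \|x-y\|_w\ge r/2,\ \ \min_i\langle\nabla F_i(x),x-y\rangle<\eta\Big\}.
\]
For every sufficiently large $T$ there is $K_1$ such that the following holds for all sufficiently small $c$ and $\gamma$. For every $y\in X$ and every initial state, a block satisfies
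\[
\mathbb P\Big(x_n\in\mathcal A(y)\text{ for some }n<N,\ \text{ or }\ \max_i\|\hat x_N^i-y\|\le r\Big)\ge e^{-K_1/\gamma}.
\]
\end{proposition}
\begin{proof}
Translate so that $y=0$. We condition on the event that no packet of the block is erased, which has probability at least $p^{d^2N}$. Then all views equal $x_n$ for $1\le n\le N$.

Let $b_0$ be one plus the $\|\cdot\|_w$-diameter of $X$. Let $b_n$ decrease linearly from $b_0$ to $b_N=r$, so that $0\le b_n-b_{n+1}\le b_0\gamma_n/T$. Put
\[
Y_n^i=|x_n(i)|/w(i)-b_n .
\]
Let $\sigma$ be the first time at which $x_n\in\mathcal A(y)$ or some $Y_n^i>0$. For a constant $\delta\le r/2$ chosen below, call $i$ \emph{active} at time $n<\sigma$ if $Y_n^i\ge-\delta$. No agent is active at time $0$. Define $\tilde x_n(i)=\operatorname{sign}(x_n(i))\,w(i)b_n$ for active $i$, and $\tilde x_n(i)=x_n(i)$ otherwise. Then $\|\tilde x_n-x_n\|\le\delta$. By \eqref{face}, $\tilde x_n/\tilde x_n(i)\in P_i$ for every active $i$.

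We now change the law of the perturbations. Each point of $P_i$ is the mean of $U$ under a finitely supported law on $\mathcal D_i$. Replace each atom of that law by $\nu_i$ conditioned on a small ball around the atom. This gives a law with bounded density with respect to $\nu_i$ and almost the same mean. By compactness, finitely many such laws approximate every point of $P_i$ to within $\delta$. Let $\Theta\ge1$ bound all their densities.

Define $\mathbb Q$ as follows. Given the past, the agents draw independently. Each active agent uses the first of these laws for which $\|\E U-\tilde x_n/\tilde x_n(i)\|\le\delta$. All other draws are unchanged. On the block, $d\mathbb Q/d\mathbb P\le\Theta^{dN}$.

Let $i$ be active at time $n$. Then $\|x_n\|_w\ge r/2$ and $x_n\notin\mathcal A(y)$, so $\langle\nabla F_i(x_n),x_n\rangle\ge\eta$. By \eqref{est},
\[
\operatorname{sign}(x_n(i))\,\E_{\mathbb Q}[g_i\mid\mathcal F_n]
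\ge\frac{\langle\nabla F_i(x_n),\tilde x_n\rangle}{w(i)b_n}-O(\delta+c)
\ge\frac{\eta}{b_0}-O(\delta+c).
\]
The implied constants do not depend on $y$ or $T$. Fix $\delta$, and take $c$ small, so that the right side is at least $\eta/(2b_0)$.

Since $|x_n(i)|\ge w(i)r/2$, one step does not change the sign of $x_n(i)$ when $\gamma$ is small. The projection does not increase absolute values. Hence, for $T\ge4b_0^2/\eta$,
\[
\E_{\mathbb Q}[Y^i_{n+1}-Y^i_n\mid\mathcal F_n]\le-\frac{\eta\gamma_n}{2b_0}+\frac{b_0\gamma_n}{T}\le-\frac{\eta\gamma_n}{4b_0}.
\]
The increments of $Y^i$ are $O(\gamma_n)$. By Proposition \ref{barrier}, the $\mathbb Q$-probability that some $Y^i$ becomes positive by time $\sigma\wedge N$ is at most $dNe^{-\mathrm{const}/\gamma}$. This is at most $1/2$ for small $\gamma$. Outside this event, either $\mathcal A(y)$ is visited before time $N$, or $\|x_N\|_w\le r$. The required probability is therefore at least $\frac12p^{d^2N}\Theta^{-dN}$, and $N\le(T+1)/\gamma$.
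\end{proof}

The third proposition is the local step. Its failure probability is the same at all scales, because the noise shrinks in proportion to the distance from $x^*$.

\begin{proposition}\label{local}
Assume (A1) and (A2). There are $r_0\in(0,1]$ and $C_0\ge1$ with the following property. For every sufficiently large $T$ there is $a_1>0$ such that, for all sufficiently small $c$ and $\gamma$, a block satisfies
\[
\mathbb P(R_N>r/2)\le e^{-a_1/\gamma}
\]
whenever $0<r\le r_0$ and $\max(R_0,C_0\beta)\le r$.
\end{proposition}
\begin{proof}
By (A2), there is a positive definite $H$ with $HJ+J^{\mathsf T}H=I$. Let $V(x)=x^{\mathsf T}Hx$, and choose $h_1,h_2>0$ with $h_1\|x\|^2\le V(x)\le h_2\|x\|^2$. Let $b_n$ decrease linearly from $b_0=6h_2$ to $b_N=h_1/16$. Put
\[
Y_n=V(x_n)/r^2-b_n,\qquad\delta=h_1/32,\qquad\sigma=\inf\{n:Y_n>0\}.
\]
Every entry of a view is an initial entry or a past coordinate. So for $n<\sigma$ we have $R_n\le Dr$, where $D=(b_0/h_1)^{1/2}$. It follows that $|g_i|\le\beta+MDr\le M_1r$, where $M_1=1+MD$. If $r_0$ is small, the projection is inactive at these times. Also $|Y_{n+1}-Y_n|\le B\gamma_n$ for a constant $B$ independent of $r$.

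Let $\ell=\lfloor\alpha/\gamma\rfloor$, for a constant $0<\alpha\le\min(1/6,1/(8M_1))$ chosen below. Except with probability $Nd^2(1-p)^\ell$, each link succeeds at least once in any $\ell$ consecutive rounds of the block. Fix such a realization of the channels. Then
\begin{equation}\label{lag}
\|\hat x_n^i-x_n\|\le2\alpha M_1r\le r/4\qquad(\ell\le n\le\sigma\wedge N).
\end{equation}
For $n\le\ell\wedge\sigma$ we have $\|x_n\|\le2r$ and $b_n\ge5h_2$. Hence $Y_n<-\delta$ at these times.

Let $\ell\le n<\sigma\wedge N$. By \eqref{int} and the continuity of the Hessians,
\[
|g_i(x,\Delta)-g_i(0,\Delta)-\langle\nabla^2F_i(0)x,U\rangle|\le\omega(\|x\|+c)\|x\|,
\]
where $\omega$ is nondecreasing and $\omega(0+)=0$. We combine this with $\E U=e_i$, \eqref{est} and \eqref{lag}. The conditional mean of $(g_i)_i$ is then $Jx_n$, up to an error of norm $r\cdot O(C_0^{-1}+\omega(Dr_0+c)+\alpha)$. Consequently,
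\[
\E[Y_{n+1}-Y_n\mid\mathcal F_n]\le\gamma_n\Big[-\frac{|x_n|^2}{r^2}+O\big(C_0^{-1}+\omega(Dr_0+c)+\alpha+\gamma+T^{-1}\big)\Big].
\]
If $Y_n\ge-\delta$, then $V(x_n)\ge\delta r^2$, so $|x_n|^2/r^2\ge\delta/h_2$. Choose $C_0,r_0,\alpha$ so that the $O$-term is at most $\delta/(2h_2)$ for all large $T$ and small $c,\gamma$. Proposition \ref{barrier} gives $\mathbb P(\sigma\le N)\le Ne^{-\mathrm{const}/\gamma}$.

If $\sigma>N$, then $\|x_N\|\le r/4$, and \eqref{lag} gives $R_N\le r/2$. For a suitable $a_1$ and small $\gamma$, the two failure probabilities sum to at most $e^{-a_1/\gamma}$.
\end{proof}

\subsection{Convergence Theorem}
We now combine the two steps. Reaching $x^*$ has a fixed cost on the scale $1/\gamma$. Leaving it has a cost for every doubling of the distance.

\begin{theorem}\label{main}
Under (A1)--(A3), there are $a,C,K,c_*,\gamma_*>0$ with the following property. Let $c\le c_*$, $\gamma\le\gamma_*$, and $\varepsilon\in(0,1/2]$ with $\varepsilon\ge\beta$. Suppose that $n\ge e^{K/\gamma}\log(1/\varepsilon)$ and that $\gamma\le\gamma_k\le2\gamma$ for $k<n$. Then, from every initial state and for every $r>0$,
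\[
\mathbb P(\|x_n-x^*\|>r)\le\Big(\frac{C\varepsilon}{r}\Big)^{a/\gamma}.
\]
\end{theorem}
\begin{proof}
Let $\bar r=\max_{x\in X}\|x\|$, and take $r_0\le\bar r$ and $C_0$ from Proposition \ref{local}. We use Proposition \ref{steer} with $y=0$ and radius $r_0/2$. By (A1) and compactness, we may choose $\eta>0$ so that $\mathcal A(0)$ is empty. Fix $T$ large enough for both propositions. From any state, a block then ends with $R_N\le r_0/2$ with probability at least $\pi:=e^{-K_1/\gamma}$.

Put $\rho=C_0\varepsilon$. If $\rho>r_0$, the theorem is trivial for $C\ge C_0\bar r/r_0$, so assume $\rho\le r_0$. We always have $R_{k+1}\le R_k+2\gamma(\beta+MR_k)$. Hence there is a constant $s\ge1$ such that $\max(R,\rho)$ grows by a factor of at most $2^s$ over a block. Define
\[
Z=\frac{\min(\max(R,\rho),r_0)}{\rho},\qquad a=\frac{a_1}{2s\log2},\qquad\kappa=\frac a\gamma,\qquad W=Z^\kappa .
\]
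For small $\gamma$, we have $2^{-\kappa}\le1/4$ and $2^{s\kappa}e^{-a_1/\gamma}=e^{-a_1/(2\gamma)}\le1/4$.

Condition on the state at the start of a block, and let primes denote values at its end. Suppose first that $R\le r_0$. Proposition \ref{local}, at radius $\rho Z$, gives $Z'\le\max(Z/2,1)$ except with probability $e^{-a_1/\gamma}$. Since $Z'\le2^sZ$ in any case,
\[
\E W'\le2^{-\kappa}W+1+e^{-a_1/\gamma}2^{s\kappa}W\le W/2+1 .
\]
Suppose next that $R>r_0$. Then $W$ takes its largest value, so $W'\le W$. With probability at least $\pi$, we also have $W'\le W/4+1$. In both cases,
\[
\E W'\le(1-\pi/2)W+1 .
\]

Apply this to the last $j=\lfloor n/N\rfloor$ blocks before time $n$. Since $W\le\varepsilon^{-\kappa}$,
\[
\E W_n\le e^{-\pi j/2}\varepsilon^{-\kappa}+2/\pi .
\]
Take $K=K_1+1$. For small $\gamma$, the hypothesis on $n$ implies $j\ge(2\kappa/\pi)\log(1/\varepsilon)$. Hence $\E W_n\le3/\pi\le e^{(K_1+2)/\gamma}$.

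We may assume $r<\bar r$. Then $R_n>r$ implies $Z_n\ge r\,r_0/(\bar r\rho)$. Markov's inequality proves the theorem with $C=e^{(K_1+2)/a}C_0\bar r/r_0$.
\end{proof}

We may decrease $c_*$ so that $\beta<1/2$.

\begin{corollary}\label{as}
Assume (A1)--(A3) and $c\le c_*$. The following hold from every initial state.
\begin{itemize}
\item[(a)] If $\gamma_n=A/\log(n+2)$ with $A>K$, then $\limsup_n\|x_n-x^*\|\le Ce^{2A/a}\beta$ almost surely.
\item[(b)] If $\beta=0$ and $\gamma_n\equiv\gamma\le\gamma_*$, then $x_n\to x^*$ geometrically, almost surely.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Fix $\varepsilon\in(\beta,1/2]$. For large $n$, Theorem \ref{main} applies between the times $\lfloor n/2\rfloor$ and $n$ with $\gamma=\gamma_n$, because $e^{K/\gamma_n}=(n+2)^{K/A}=o(n)$. It gives $\mathbb P(\|x_n\|>Ce^{2A/a}\varepsilon)\le(n+2)^{-2}$. Apply the Borel--Cantelli lemma and let $\varepsilon\downarrow\beta$.

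(b) Take $\varepsilon=\exp(-ne^{-K/\gamma})$ and $r=\sqrt\varepsilon$, and apply the Borel--Cantelli lemma.
\end{proof}

Part (a) gives the kind of conclusion found in Theorem 1 of \cite{dspg}, namely convergence to a neighborhood that shrinks with $c$. It needs no global stability assumption.

\section{NECESSITY RESULTS}
\subsection{The Cone Condition and the Step-Sizes}
\begin{theorem}\label{trap}
Let $0$ be interior to $X$, and let the laws $\nu_i$ be given. There are smooth strongly convex $F_1,\dots,F_d$, all equal to $|x|^2/2$ near $0$, and an interior point $z$ of $X$ with positive coordinates, with the following properties. Put $\mathcal T=\{x\in X:x\ge z\}$, and let $c$ and $\sup_n\gamma_n$ be sufficiently small.
\begin{itemize}
\item[(a)] If (A3) fails and the initial views lie in $\mathcal T$, then $x_n\in\mathcal T$ for all $n$, for every realization of the perturbations and the channels.
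\item[(b)] Whether or not (A3) holds, there are a constant $a'>0$ and an initial state such that, for all $N\le\infty$,
\[
\mathbb P(x_n\notin\mathcal T\text{ for some }n\le N)\le d\sum_{k<N}\exp\Big(-\frac{a'}{\sup_{n\ge k}\gamma_n}\Big).
\]
\end{itemize}
\end{theorem}
These objectives satisfy (A1) and (A2) with $x^*=0$ and $J=I$, and $\beta=0$ for small $c$.

\begin{proof}
We first find $\lambda>1$, a positive vector $z$, and vectors $v^i\ge0$ such that
\begin{equation}\label{dual}
v^i(i)=0,\qquad\langle v^i,z\rangle=\lambda z(i)\qquad(1\le i\le d).
\end{equation}
If (A3) holds, take any positive $z$ and any $\lambda>1$, and let $v^i$ be a suitable multiple of some $e_j$ with $j\ne i$. If (A3) fails, we require in addition that
\begin{equation}\label{sep}
\langle v^i,u\rangle\le1\qquad\text{for all }u\in P_i .
\end{equation}

To achieve this, write $x_{-i}$ for $x$ with its $i$th coordinate deleted. For $t>0$, the set $\{u_{-i}:u\in P_i\}+[-t,t]^{d-1}$ is the unit ball of a norm $\|\cdot\|_{(i)}$ that is invariant under sign changes. The map $\Phi(x)=(\|x_{-i}\|_{(i)})_i$ is continuous and does not vanish on the probability simplex. As in the usual proof of the Perron--Frobenius theorem, apply Brouwer's theorem to $\Phi/\sum_i\Phi_i$. This gives $z$ in the simplex and $\lambda>0$ with $\Phi(z)=\lambda z$. If $z(i)=0$, then $z_{-i}=0$, which is impossible. So $z$ is positive.

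Suppose that $\lambda\le1$ along a sequence $t\to0$. Then $z/z(i)$ is within distance $t$ of $P_i$ for every $i$. In particular, all the ratios $z(j)/z(i)$ stay bounded. A limit point $w$ of the vectors $z$ is then positive and satisfies (A3), a contradiction. So we may fix $t$ with $\lambda>1$.

Let $v^i_{-i}$ be a functional of dual norm one that attains the value $\|z_{-i}\|_{(i)}$ at $z_{-i}$, and set $v^i(i)=0$. By sign invariance, we may replace its entries by their absolute values. This proves \eqref{dual} and \eqref{sep}.

Next we construct the objectives. Rescale $z$ so that it is interior to $X$, and fix $\lambda'\in(1,\lambda)$. Put
\[
s_i(x)=\langle v^i,x\rangle-\lambda'x(i),\qquad s_0=\min_is_i(z)>0 .
\]
Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,s_0/8]$ and $\varphi'=1$ on $[s_0/4,\infty)$. For a large constant $\Lambda$, define
\[
F_i(x)=\tfrac12|x|^2+\Lambda\,\varphi(s_i(x)).
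\]
Choose $0<\delta\le s_0/(2\lambda')$ so that $X$ contains the $\|\cdot\|$-ball of radius $2\delta$ around $z$. Let $c$ be so small that $|s_i(c\Delta)|\le s_0/8$ on $\mathcal D_i$, and let $M\sup_n\gamma_n\le\delta/2$.

If $x\in\mathcal T$ and $x(i)\le z(i)+\delta$, then $s_i(x)\ge s_0/2$. Both evaluation points then lie in the region $s_i\ge s_0/4$, where $F_i$ is quadratic. Hence
\begin{equation}\label{wall}
g_i(x,\Delta)=\langle x,U\rangle+\Lambda\big(\langle v^i,U\rangle-\lambda'\big).
\end{equation}

(a) By \eqref{sep}, the right side of \eqref{wall} is negative for all $\Delta\in\mathcal D_i$ once $\Lambda$ is large. Suppose all views at time $n$ lie in $\mathcal T$. If $x_n(i)\le z(i)+\delta$, then $x_{n+1}(i)\ge x_n(i)$. Otherwise, one step cannot take this coordinate below $z(i)$. So all views at time $n+1$ lie in $\mathcal T$.

(b) The mean of \eqref{wall} is $x(i)-\Lambda\lambda'$, which is at most $-1$ for large $\Lambda$. Start all views at $z+2\delta(1,\dots,1)$, and let $\sigma$ be the exit time of $x_n$ from $\mathcal T$. Put $Y_n^i=z(i)-x_n(i)$. The projection $\Pi_i$ is inactive when $Y_n^i\in[-\delta,0]$. Now apply Proposition \ref{barrier} to each $Y^i$, with $m=1$ and $B=M$.
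\end{proof}

\begin{remark}
Part (b) shows that two orders of magnitude in the previous section are sharp. With a constant step-size, the probability of leaving $\mathcal T$ within $e^{a'/(2\gamma)}$ rounds is at most $de^{-a'/(2\gamma)}$. With $\gamma_n\le a'/(2\log(n+n_0))$ and $n_0$ large, the probability of ever leaving is at most $d/(n_0-1)$. Every step-size sequence allowed in \cite{dspg} obeys this bound after finitely many terms are discarded.
\end{remark}

\subsection{Local Stability}
Suppose that (A1) holds and that each $F_i$ is quadratic near $x^*=0$, with Hessian $A_i$. Let $p=1$, let all initial views equal $x_0$, and let $\gamma_n\equiv\gamma$. For small $c$ and $x$ near $0$, one round is the map
\begin{equation}\label{lin}
x\mapsto x'=x-\gamma\,(Jx+\zeta(x)),\qquad\zeta(x)(i)=\langle A_ix,\ \Delta^i/\Delta^i(i)-e_i\rangle .
\end{equation}
Write $\R^d=E_u\oplus E_s$. Here $E_u$ is the spectral subspace of $J$ for the eigenvalues with negative real part, and $E_s$ is the one for the remaining eigenvalues.

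\begin{theorem}\label{unstable}
In this setting, suppose that $E_u\ne\{0\}$ and that $\mathbb P(\zeta(x)\notin E_s)>0$ for every nonzero $x\in E_s$. Then, for all sufficiently small $c$ and $\gamma$ and every $x_0\ne0$, we have $\mathbb P(x_n\to0)=0$.
\end{theorem}
\begin{proof}
We use the classical device of correcting the logarithm of the radius by a function of the angle \cite{khas}. In this proof, $|\cdot|$ comes from an inner product with $E_u\perp E_s$. We choose it so that, for some $m>0$,
\[
-\langle x,Jx\rangle\ge2m|x|^2\ \text{ on }E_u,\qquad-\langle x,Jx\rangle\le m|x|^2\ \text{ on }E_s .
\]
Write $x_u$ for the component of $x$ in $E_u$, and $\mathrm Df=f(x')-f(x)$ for an increment under \eqref{lin}. The letter $C$ denotes constants that may change from line to line.

Let $\Psi(x)=|x_u|^2/|x|^2$. On the unit sphere, $|\nabla\Psi|\le2\sqrt\Psi$ and $-\langle\nabla\Psi,Jx\rangle\ge2m\Psi(1-\Psi)$. Put $\xi=Jx+\zeta(x)$. The function $\frac12\E\langle\xi,\nabla^2\Psi(x)\xi\rangle$ is Lipschitz on the sphere. At unit vectors of $E_s$ it equals $\E|\zeta(x)_u|^2$, which is at least some $2m_1>0$ by hypothesis. Taylor's formula and homogeneity now give
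\[
\E\,\mathrm D\Psi\ge2m\gamma\Psi(1-\Psi)+\gamma^2\big(2m_1-C\sqrt\Psi-C\gamma\big),\qquad|\mathrm D\Psi|\le C(\gamma\sqrt\Psi+\gamma^2).
\]
Since $C\gamma^2\sqrt\Psi\le m\gamma\Psi/2+O(\gamma^3)$, we get $\E\,\mathrm D\Psi\ge m\gamma\Psi/2+m_1\gamma^2$ when $\Psi\le1/2$ and $\gamma$ is small.

Let $h=-e^{-\alpha\Psi/\gamma}$, for a small constant $\alpha>0$. Apply the inequality $1-e^{-t}\ge t-t^2$, valid for $|t|\le1$, with $t=\alpha\,\mathrm D\Psi/\gamma$. This gives
\begin{equation}\label{angle}
\E\,\mathrm Dh\ge\tfrac12\alpha m_1\gamma\,e^{-\alpha\Psi/\gamma}\qquad\text{if }\Psi\le\tfrac12 .
\end{equation}
If $\Psi>1/2$, then $|\mathrm Dh|\le2e^{-\alpha/(2\gamma)}$.

Next, let $q(x)=|x_u|^2+\gamma|x|^2$. Then
\[
\E\,\mathrm Dq\ge4m\gamma|x_u|^2-C\gamma^2|x|^2,\qquad|\mathrm Dq|\le C\gamma|x|\sqrt q\le C\sqrt\gamma\,q .
\]
Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, it follows that
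\[
\E\,\mathrm D\log q\ge\gamma\,\frac{4m\Psi-C\gamma}{\Psi+\gamma}.
\]
The right side is always at least $-C\gamma$. It is at least $2m\gamma$ when $\Psi\ge k\gamma$, for a suitable constant $k$. Choose a constant $L$ so large that $L$ times the bound \eqref{angle} exceeds $(C+m)\gamma$ when $\Psi\le k\gamma$. For small $\gamma$, the function $V=\log q+Lh$ then satisfies $\E\,\mathrm DV\ge m\gamma$ at every $x\neq0$ near $0$.

Since $\beta=0$, we have $\|x_{n+1}-x_n\|\le M\gamma\|x_n\|$ throughout $X$. So $x_n\ne0$ for all $n$. For fixed $\gamma$, the function $V-2\log|x|$ is bounded, and hence $V(x_n)$ has bounded increments. On the event $x_n\to0$, the strong law for martingales with bounded increments gives $V(x_n)\to+\infty$ almost surely. But $x_n\to0$ forces $V(x_n)\to-\infty$. So this event is null.
\end{proof}

\begin{remark}
For the Bernoulli law, the coordinates of $\zeta(x)$ are independent, and the $i$th vanishes identically only if $A_ix$ is parallel to $e_i$. The hypothesis on $\zeta$ therefore holds if $e_1,e_2\notin E_s$ and the vectors $A_1^{-1}e_1$ and $A_2^{-1}e_2$ are not parallel. An example with $E_u\ne\{0\}$ is
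\[
A_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad A_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad J=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}.
\]
In this setting, Corollary \ref{as}(b) and Theorem \ref{unstable} give a zero--one law outside the degenerate cases. The probability of converging to $x^*$ is determined by $J$, whatever the objectives look like elsewhere.
\end{remark}

\section{DSPG AND PAYOFF-BASED LEARNING}\label{games}
Let us regard $F_i$ as the cost of player-$i$ in a game, and suppose that the players never see one another's actions. In round $n$, player-$i$ draws a fair sign $\Delta_n(i)$. It plays $x_n(i)+c\Delta_n(i)$ and then $x_n(i)-c\Delta_n(i)$, observes its own two costs, and updates by \eqref{alg}. This \emph{payoff-based scheme} is DSPG with exact views and a shared Bernoulli perturbation $\Delta_n^i=\Delta_n$.

\begin{theorem}\label{payoff}
Propositions \ref{steer} and \ref{local}, Theorem \ref{main} and Corollary \ref{as} hold for the payoff-based scheme, with $w=(1,\dots,1)$.
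\end{theorem}
\begin{proof}
Independence between the agents' perturbations was used only to define $\mathbb Q$ in Proposition \ref{steer}. Define $\mathbb Q$ instead by drawing, for $n<\sigma$, independent signs $\Delta_n(j)$ with means $\tilde x_n(j)/b_n\in[-1,1]$. The density is at most $2^d$ per round. For each active $i$, the sign $\Delta_n(i)$ is deterministic, so $\E_{\mathbb Q}[\Delta_n/\Delta_n(i)\mid\mathcal F_n]=\tilde x_n/\tilde x_n(i)$. The rest is unchanged.
\end{proof}

Thus the plain two-point rule selects a locally stable Pareto dominant equilibrium, regardless of any other equilibria. A weaker statement survives when there is no common minimizer and no stability assumption.

\begin{theorem}
Let $F_1,\dots,F_d\in C^2(\R^d)$ be convex, and let $\eta>0$. Run the payoff-based scheme, or DSPG under (A3), with sufficiently small $c$ and a sufficiently small constant step-size. Then, almost surely, no $y\in X$ satisfies
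\[
F_i(y)+\eta<\liminf_{n\to\infty}F_i(x_n)\qquad\text{for all }i .
\]
If (A3) fails, this statement is false for DSPG for some objectives, $\eta$ and initial state.
\end{theorem}
\begin{proof}
Choose $r\in(0,1]$ so that each $F_i$ varies by at most $\eta$ between points of $X$ at distance at most $r$. Fix $y\in X$. By convexity, $F_i(x)-F_i(y)\le\langle\nabla F_i(x),x-y\rangle$. So both outcomes in Proposition \ref{steer} give a time at which $F_i(x_n)\le F_i(y)+\eta$ for some $i$. This has conditional probability at least $e^{-K_1/\gamma}$ in every block. Almost surely it happens infinitely often, and hence infinitely often for the same $i$.

Almost surely, then, the displayed condition fails for all $y$ in a countable dense subset of $X$. The set of $y$ that satisfy it is open in $X$, so it is empty. The last assertion follows from Theorem \ref{trap}(a), with $y=0$ and $\eta<|z|^2/2$.
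\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}
In this paper, we asked what an agent gains by perturbing coordinates that it does not update. The resulting noise vanishes at the common minimizer, up to the residual $\beta$. It is strong enough to leave every other attractor, in every problem satisfying (A1), exactly when the agents' perturbation cones share a ray. In that case, local stability is enough for global convergence with constant or logarithmically decreasing step-sizes. The limiting o.d.e. cannot detect this effect, since it is the same for all the laws considered.

We assumed exact evaluations and common rounds, and it would be interesting to allow noisy evaluations and local clocks. We have not found the critical constant $A$ in Corollary \ref{as}, nor the analogue of the cone condition for laws without sign symmetry.

\begin{thebibliography}{99}
\bibitem{bbf} S. Bervoets, M. Bravo and M. Faure. Learning with minimal information in continuous games. arXiv:1806.11506, 2018.
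\bibitem{blm} M. Bravo, D. S. Leslie and P. Mertikopoulos. Bandit learning in concave $N$-person games. arXiv:1810.01925, 2018.
\bibitem{fy} D. Foster and H. P. Young. Stochastic evolutionary game dynamics. \emph{Theoretical Population Biology}, 38, 1990.
\bibitem{hajek82} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14, 1982.
\bibitem{hajek88} B. Hajek. Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research}, 13, 1988.
\bibitem{khas} R. Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, second edition, 2012.
\bibitem{myp} J. R. Marden, H. P. Young and L. Y. Pao. Achieving Pareto optimality through distributed learning. \emph{SIAM Journal on Control and Optimization}, 52, 2014.
\bibitem{mc} J. L. Maryak and D. C. Chin. Global random optimization by simultaneous perturbation stochastic approximation. \emph{IEEE Transactions on Automatic Control}, 53, 2008.
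\bibitem{mz} P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. \emph{Mathematical Programming}, 173, 2019.
\bibitem{dspg} A. Ramaswamy. DSPG: Decentralized simultaneous perturbations gradient descent scheme. arXiv:1903.07050, 2019.
\bibitem{rrk} A. Redder, A. Ramaswamy and H. Karl. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.
\bibitem{spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37, 1992.
\bibitem{tk} T. Tatarenko and M. Kamgarpour. Bandit learning in convex non-strictly monotone games. arXiv:2009.04258, 2020.
\bibitem{woj} S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. \emph{Journal of Nonlinear Science}, 33, 2023.
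\end{thebibliography}
\end{document}
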